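\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks[4]
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{assu}{\textbf{Assumption}}
\newtheorem{defn}{\textbf{Definition}}
\newtheorem{rem}{\textbf{Remark}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\hG}{\widehat G}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\REG}{\boldsymbol{REG}}
\newcommand{\NREG}{\boldsymbol{NREG}}

\begin{document}

\title{Online Distributed Optimization with Replicable Runs:\\ Regrets in a Single Run and in Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online distributed optimization with heavy-tailed stochastic gradients, in fixed dimension and over a fixed number of agents, when a run must be replicable. With probability $1-\rho$, two runs that share a random seed must produce identical states, although their gradient errors may follow different laws with bounded $p$-th moments, $p\in(1,2]$. For linear losses on a compact convex set, we determine the optimal static regret as a function of the horizon $T$ and of small $\rho$, up to logarithmic factors. At fixed $\rho$, the best bound that holds with probability $1-\rho$ has order $T^{(2p-1)/(3p-2)}$. The best bound in expectation, for independent errors whose laws do not depend on the states, has the smaller order $T^{1/p}$. For $p=2$ the two rates are $T^{3/4}\rho^{-1/2}$ and $\min\{T^{3/4}\rho^{-1/2},\sqrt T\rho^{-2}\}$ when $\rho\ge T^{-1/2}$. They remain optimal when both runs draw bounded losses from the same distributions, which closes, in fixed dimension, the gap between $\sqrt T$ and $T^{5/6}$ in replicable online learning. For the dynamic regrets of convex and of smooth non-convex losses, replicable sublinear regret is possible exactly when the known path-length or variation budget is $o(T^{(p-1)/(2p-1)})$. In the non-convex case we also obtain the optimal rate.
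\end{abstract}

\section{Introduction}

In online distributed optimization, a network of agents follows the minimizer of a changing global objective from local gradient measurements \cite{NO,SJ}. Yang, Lu and Wang \cite{YLW} studied this problem when the measurement errors have only a finite $p$-th moment. They stressed that a task such as target tracking may be executed only once, so that a bound in expectation can say little about the run that takes place. They therefore proved high probability bounds on a convex and a non-convex dynamic regret.

The regret under heavy tails is now well understood. For one agent, the optimal static regret has order $T^{1/p}$, both in expectation \cite{Liu} and, up to logarithms, with high probability \cite{ZC}. In \cite{Agg}, the optimal expected dynamic regret is found, and it is sublinear whenever the path length is $o(T)$. In \cite{WLL,ACS}, optimal or near-optimal rates are obtained for static problems over networks. These results control the cost of a run. They do not ensure that a second run would take the same decisions, which is needed if one run is to be audited or to stand for all the others.

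In \cite{Ahn}, the distance between the outputs of two runs of a convex optimization method is studied, and in \cite{HPR} it is bounded with high probability. In \cite{ILPS}, an algorithm is required to return exactly the same output on two independent samples, with probability $1-\rho$, when its random seed is reused. In \cite{ABB}, this requirement is imposed on the whole action sequence of an online learner whose bounded losses come from time-varying distributions. For online linear optimization and for experts, \cite{ABB} gives an upper bound of order $T^{5/6}\rho^{-1/3}$ and a lower bound of order $\sqrt T/\rho$, apart from logarithms and dimension factors. We know of no better bounds for that model.

In this paper, we determine what exact replication costs, in fixed dimension and for small $\rho$. The main contributions are as follows.

1. For linear losses, the optimal static regret of a single replicable run of $N$ agents is $T(\rho^qNT)^{-1/(q+2)}$, where $q=p/(p-1)$. This holds up to logarithms and a communication delay term, whenever the rate is below $T$ (Theorem \ref{thm1}). For one agent and $p=2$ the rate is $T^{3/4}\rho^{-1/2}$, also in the model of \cite{ABB}.

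2. For linear losses and independent errors whose laws do not depend on the states, we also find the optimal expected regret, again up to logarithms and a delay term (Theorem \ref{thm2}). At fixed $\rho$ it has order $T^{1/p}$. For replicable algorithms, the distinction drawn in \cite{YLW} between expectation and a single run is thus a difference in the exponent of $T$.

3. For both dynamic regrets of \cite{YLW}, with bounded gradients and a fixed network, replicable sublinear regret is possible if and only if the known budget is $o(T^{(p-1)/(2p-1)})$. In the non-convex case our bounds match up to constants (Theorem \ref{thm4}). In the convex case, on a compact set, they give this threshold but their exponents differ (Theorem \ref{thm3}).

Several tools come from earlier work. Rounding to a randomly shifted grid is used in \cite{KV,ILPS,ABB}, and its combination with blocking in \cite{ABB}. Aggregation over a binary tree comes from differential privacy \cite{DNPR,AS}. Playing in the covariance ellipsoid of exponential weights follows \cite{AHR,BE}. The lower bounds apply, in every period, the connectedness argument for coins in \cite{ILPS} or the two-point distributions in \cite{DLLO}. The new ingredients are a weighting of the tree that makes the regret concentrate, a rarely used branch whose negative regret pays for replication, and a bound on how often a replicable learner can react to fresh data.

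\textbf{Notations}: $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean norm, $\Pi$ is the projection onto the decision set $\X$, and $\clip_\lambda(y)=\min\{1,\lambda/\|y\|\}y$. Dyadic intervals are the sets $\{(k-1)2^j+1,\dots,k2^j\}$, and $j$ is their level. The constants $c,C>0$ may change between lines. They depend only on $d,p,B_g,\sigma,L$ and $\X$, defined below. The symbols $\tO$ and $\widetilde\Theta$ also hide powers of $\log T$.

Section \ref{Sec2} gives the problem and the algorithms. Section \ref{Sec3} states the results, Section \ref{Sec4} gives examples, and Section \ref{Sec5} concludes. The longer proofs are in the Appendix.

\section{Preliminaries and Problem Formulation}\label{Sec2}

\subsection{Replicable Online Distributed Optimization}

In round $t\in[T]$, agent $i\in[N]$ chooses a state $x_{i,t}\in\X\subseteq\mathbb R^d$. An oracle then returns $\widehat\nabla f_{i,t}=\nabla f_{i,t}(x_{i,t})+\xi_{i,t}$. The global loss is $f_t=\frac1N\sum_if_{i,t}$.

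\begin{assu}\label{a1}
The functions $f_{i,t}$ are fixed in advance, and $\|\nabla f_{i,t}\|\le B_g$ on $\X$. In the linear and convex cases, $\X$ is a compact convex subset of the unit ball with more than one point. In the non-convex case, $\X=\mathbb R^d$ and $\nabla f_t$ is $L$-Lipschitz.
\end{assu}

\begin{assu}\label{a2}
The oracle draws the errors in order of $t$ and then of $i$. The law of $\xi_{i,t}$ may depend on the states played so far and on the earlier errors. Each such law has mean zero and satisfies $\E\|\xi_{i,t}\|^p\le\sigma^p$, where $\sigma>0$ and $p\in(1,2]$.
\end{assu}

We call the oracle \emph{oblivious} if these laws depend only on $(i,t)$.

\begin{assu}\label{a3}
The agents share a random seed. They communicate over directed graphs whose union over any $B$ consecutive rounds is strongly connected. The size of a message is not restricted.
\end{assu}

By relaying, an observation reaches every agent within $\tau=\max\{1,(N-1)B\}$ rounds. A \emph{fixed network} means that $N$ and $B$ are fixed. We assume $T\ge\max\{2,N,\tau\}$, and that $T$ and the parameters above are known.

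\begin{defn}\label{def}
An algorithm is $\rho$-replicable if, for every sequence of losses and any two oracles, two runs with the same seed and independent oracle randomness satisfy
\[
\Pb(x_{i,t}=x'_{i,t}\text{ for all }i\text{ and }t)\ge1-\rho .
\]
It is weakly $\rho$-replicable if this holds whenever both runs use the same oblivious oracle and $\|\xi_{i,t}\|\le\sigma$.
\end{defn}

The first notion suits Assumption \ref{a2}, which does not fix a noise law. For one agent and linear losses, the weak notion is that of \cite{ABB}, up to the normalization of the losses. We call the run with $\xi_{i,t}\equiv0$ the \emph{exact run}.

We use the static regret and the two dynamic regrets of \cite{YLW}, averaged over the agents:
\begin{align*}
\REG_T&=\frac1N\sum_{i,t}f_t(x_{i,t})-\min_{u\in\X}\sum_tf_t(u),\\
\REG_T^d&=\frac1N\sum_{i,t}\big(f_t(x_{i,t})-f_t(x_t^*)\big),\qquad
\NREG_T^d=\frac1N\sum_{i,t}\|\nabla f_t(x_{i,t})\|^2 .
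\end{align*}
Here $x_t^*$ minimizes $f_t$ on $\X$. The path length is $C_T=\sum_{t\ge2}\|x_t^*-x_{t-1}^*\|$, and the variation is $D_T=\sum_{t\ge2}\|f_t-f_{t-1}\|_{\sup}$. For $K\ge1$, put
\begin{equation}\label{zeta}
q=\frac p{p-1},\qquad \zeta_K=\min\Big\{1,\frac{K^{q+1}}{\rho^qNT}\Big\},\qquad\zeta=\zeta_1 .
\end{equation}

\subsection{Algorithms with Clipped and Rounded Gradients}

Time is divided into blocks of $b\ge\tau$ rounds, the last of which may be shorter. During a block all agents play the same state. Odd and even blocks are served by two independent copies of the algorithm, as in \cite{WO}. The data of a block are therefore known to all agents before the next block of the same copy.

We describe one copy and call its blocks \emph{steps}. For step $s$, with state $x_s$, let
\[
G_s=\sum_{t\text{ in step }s}\nabla f_t(x_s),\qquad
\hG_s=\frac1N\sum_{t\text{ in step }s}\sum_{i}\clip_\lambda(\widehat\nabla f_{i,t}),\qquad\lambda=B_g(NT)^{1/p}.
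\]
For a set $I$ of steps, $G_I$ and $\hG_I$ are the sums over $s\in I$. Steps beyond the horizon have $G_s=\hG_s=0$. In the exact run $\hG_s=G_s$.

Let $Q_r(y)$ be the point of $\frac r{\sqrt d}(\mathbb Z^d+V)$ nearest to $y$, where $V$ is uniform on $[0,1]^d$. Each call of $Q_r$ takes a fresh $V$ from the seed. Each random test compares its probability with a fresh uniform number from the seed.

\medskip\noindent\textbf{Algorithm 1 (weighted tree).} Let $n=2^m$ be the least power of two with $n\ge\max\{2,T/b\}$. Put $\eta=1/\sqrt{bT}$ and $\beta_j=2-j/m$. For a dyadic interval in $[n]$ of level $j\ge1$, with left half $I_1$ and right half $I_2$, set
\[
w_{I_1}=Q_1(0),\qquad w_{I_2}=Q_1(-\beta_j\eta\,\hG_{I_1}).
\]
At step $s$ play $x_s=\Pi\big(\sum_{I\ni s}w_I\big)$, where $I$ ranges over the levels $0,\dots,m-1$. Shorter, and hence more recent, intervals receive larger weights $\beta_j$.

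\medskip\noindent\textbf{Algorithm 2 (two branches).} Take $b=\tau$, $m=\lceil\log_2T\rceil+1$, and
\begin{gather*}
\Xi_0=T^{1/p}N^{-1/q},\qquad\Xi=C_0(m\Xi_0+\sqrt{\tau T}),\\
\alpha=c_0\rho/m^3,\qquad r_1=100m\alpha^{-1}(\Xi+\alpha^{-2/q}\Xi_0),
\end{gather*}
where $C_0$ is a large constant and $c_0$ is a small one. With probability $\rho$, run the \emph{fast branch} $x_{s+1}=\Pi\big(x_s-\hG_s/(\Xi_0+\sqrt{\tau T})\big)$. Otherwise run the following \emph{slow branch}.

The slow branch proceeds in epochs. Epoch $l$ starts with $w=0$ and uses
\[
r=2^{l-1}r_1,\qquad A=\alpha r,\qquad\Lambda=100mr,\qquad h(a)=a\min\{1,a/A\}^{3m}.
\]
An epoch is divided into phases. At the start of a phase, let $y$ and $\Sigma$ be the mean and covariance of the density proportional to $e^{-\langle w,x\rangle}$ on $\X$, with respect to volume in its affine hull. Renumber the steps of the phase from $1$, and call the dyadic intervals contained in the phase its \emph{nodes}. Let $\mathcal D(k)$ be the partition of $[k]$ into maximal dyadic intervals, and put
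\[
z_I=\Sigma^{1/2}\hG_I,\qquad v_0=0,\qquad v_k=\sum_{I\in\mathcal D(k)}Q_r\big(z_I-\clip_A(z_I)\big).
\]
Each term is rounded once and stored. At step $k$ play $y-\Sigma^{1/2}v_{k-1}/\Lambda$, and then do the following.
\begin{itemize}
\item[(i)] If $\|v_k\|>\Lambda$, end the phase, call it \emph{complete}, and add $(c_1/\Lambda)Q_r(\hG_{[k]})$ to $w$. Here $c_1$ is a small absolute constant.
\item[(ii)] Terminate the epoch, and with it the phase, with probability $\min\{1,\frac\alpha r\sum_Ih(\|z_I\|)\}$. The sum is over the nodes ending at $k$.
\end{itemize}

\noindent\textbf{Algorithm 3 (rounded descent).} Play $x_{s+1}=\Pi\big(x_s-\gamma\,Q_r(\hG_s/b)\big)$, starting from $x_1=\Pi(0)$.

The parameters left open are chosen in the proofs.

\section{Main Results}\label{Sec3}

Assumptions \ref{a1}--\ref{a3} hold throughout, and $0<\rho\le\rho_0$ for a small absolute constant $\rho_0$. We begin with two estimates used by all the algorithms.

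\begin{lemma}\label{lem1}
For every $y$, the error $Q_r(y)-y$ is uniform on the centered cube of side $r/\sqrt d$. It has mean zero and norm at most $r/2$. With a common shift $V$, $\Pb(Q_r(y)\ne Q_r(y'))\le d\|y-y'\|/r$.
\end{lemma}

\textit{Proof:} The first claim follows from the translation invariance of the random grid. Coordinate $j$ is rounded differently with probability at most $\sqrt d\,|y_j-y_j'|/r$. Sum over $j$. \hfill$\square$

\begin{lemma}\label{lem2}
(a) If a fixed set $I$ of steps contains $\ell$ rounds, then $\E\|\hG_I-G_I\|\le C\ell^{1/p}N^{-1/q}$.

(b) For linear losses, an oblivious oracle and $b=\tau$,
\[
\sum_s\|\E\hG_s-G_s\|\le C\Xi_0,\qquad\sum_s\E\|\hG_s\|^2\le C(\tau T+\Xi_0^2).
\]
If $C_0$ is large enough, then with probability at least $1-T^{-4}$, every interval $I$ satisfies $\|\hG_I-G_I\|\le\Xi$.
\end{lemma}

\textit{Proof:} We use $\|g-\clip_\lambda(g)\|\le\lambda^{1-p}\|g\|^p$ and $\|\clip_\lambda(g)\|^2\le\lambda^{2-p}\|g\|^p$. Real martingale differences satisfy $\E|\sum_kX_k|^p\le2\sum_k\E|X_k|^p$ \cite{vBE}. Applied to each coordinate, this bounds the mean error without clipping by $C(N\ell)^{1/p}/N$. Clipping adds at most $C\ell(NT)^{-1/q}\le C\ell^{1/p}N^{-1/q}$. This proves (a) and the first bound in (b).

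In (b), the summands $N^{-1}\clip_\lambda(\widehat\nabla f_{i,t})$ are independent. They are bounded by $\lambda/N=B_g\Xi_0$, and their variances sum to at most $CT\lambda^{2-p}/N\le C\Xi_0^2$. With $\|\E\hG_s\|\le C\tau$, this gives the second bound. Bernstein's inequality and a union bound over coordinates and intervals give the last claim. \hfill$\square$

\medskip
All the lower bounds use one family of instances. Fix $n\in[T]$ and $\mu\in(0,1]$, and put
\[
b=\lfloor T/n\rfloor,\qquad J=\lceil\mu(Nb)^{1/q}\rceil,\qquad\vartheta_j=-1+2j/J\quad(0\le j\le J).
\]
Let $\theta_1,\dots,\theta_n$ be independent and uniform on $\{\vartheta_0,\dots,\vartheta_J\}$. In the $k$-th \emph{period} of $b$ rounds, every agent has the loss
\begin{equation}\label{family}
f^0+a\mu\theta_k\psi .
\end{equation}
Here $f^0$ and $\psi$ are known, $\|\nabla\psi\|\le C$, and $a\in(0,1]$ is a small constant. Let $Y_k$ be the array of all states played in period $k$. The next lemma says that a replicable algorithm seldom reacts to the current period.

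\begin{lemma}\label{lem3}
Consider the exact run of a $\rho$-replicable algorithm on (\ref{family}). On an enlarged probability space there are guesses $\widehat Y_k$, each determined before $\theta_k$ is drawn, and an event $\mathcal E$, such that $U=\#\{k:Y_k\ne\widehat Y_k\}$ satisfies
\[
\Pb(\mathcal E)\ge1-\rho,\qquad\E[U\mathbf 1_{\mathcal E}]\le4(J+1)\rho .
\]
If $\psi$ is affine, replicability for oblivious oracles suffices. If also $p=2$, weak replicability suffices, with the exact run replaced by a run under a suitable oblivious oracle with bounded errors.
\end{lemma}

\textit{Proof:} See Appendix \ref{pl3}.

\subsection{Linear Case}

The rounding errors of Algorithm 1 have constant size, and some stay in use for a long time. The next lemma shows that the decreasing weights $\beta_j$ pay for the resulting fluctuations. Let $e$ be the error of $Q_1$, and define
\begin{gather*}
\Phi_0(w)=\max_{x\in\X}\big\{\langle w,x\rangle-\tfrac12\|x\|^2\big\},\qquad\Phi_{j+1}(w)=\E\,\Phi_j(w+e),\\
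M_j(w,g)=\big(\Phi_j(w)-\Phi_j(w-\beta_jg)\big)/\beta_j .
\end{gather*}

\begin{lemma}\label{lem4}
Let $\kappa=1/(12m)$. For $0\le j<m$ and all $w,g\in\mathbb R^d$,
\[
\E\exp\big(\kappa M_j(w+e,g)\big)\le\exp\big(\kappa M_{j+1}(w,g)\big).
\]
\end{lemma}

\textit{Proof:} See Appendix \ref{pl4}.

\begin{thm}[single run]\label{thm1}
Let the losses be linear.

(a) Algorithm 1 can be tuned to be $\rho$-replicable and to satisfy, with probability at least $1-\rho$,
\[
\REG_T\le\tO\big(T\zeta^{1/(q+2)}+\sqrt{\tau T}\big).
\]

(b) For every $\rho$-replicable algorithm there is an instance on which $\REG_T\ge cT\zeta^{1/(q+2)}$ with probability at least $1/200$. This holds even if all observations are shared at once. For $p=2$ it also holds for weakly $\rho$-replicable algorithms.
\end{thm}

\textit{Proof:} See Appendix \ref{pt1}.

\begin{thm}[expectation]\label{thm2}
Let the losses be linear, and allow only oblivious oracles, also in Definition \ref{def}. Put
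\[
R_T=T\min\big\{\zeta^{1/(q+2)},\,(\zeta/\rho^2)^{1/q}\big\}.
\]

(a) One of Algorithms 1 and 2 can be tuned to be $\rho$-replicable and to satisfy $\E\,\REG_T\le\tO(R_T+\sqrt{\tau T}/\rho)$.

(b) For every $\rho$-replicable algorithm there is an instance on which $\E\,\REG_T\ge cR_T$. For $p=2$ this also holds for weakly $\rho$-replicable algorithms.
\end{thm}

\textit{Proof:} See Appendix \ref{pt2}.

\begin{corollary}\label{cor1}
Consider one agent, linear losses, oblivious oracles with errors bounded by $\sigma$, and $T^{-1/2}\le\rho\le\rho_0$. The optimal static regret of weakly $\rho$-replicable algorithms is
\[
\widetilde\Theta\Big(\frac{T^{3/4}}{\sqrt\rho}\Big)\ \text{ with probability }1-\rho,\qquad
\widetilde\Theta\Big(\min\Big\{\frac{T^{3/4}}{\sqrt\rho},\frac{\sqrt T}{\rho^2}\Big\}\Big)\ \text{ in expectation.}
\]
\end{corollary}

\textit{Proof:} Take $p=2$ and $N=\tau=1$. In this range $\sqrt T/\rho$ is at most either rate. \hfill$\square$

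\begin{rem}
At fixed $\rho$ and $p=2$, Algorithm 2 has expected regret $\tO(\sqrt T)$ on every instance with one agent. The proof of Theorem \ref{thm1}(b) uses only oblivious oracles, so on some instance the same algorithm has regret at least of order $T^{3/4}$ with constant probability. Runs with large negative regret offset these losses. Every replicable algorithm with optimal expected regret must behave in this way.
\end{rem}

\subsection{Convex Case}

\begin{thm}\label{thm3}
Let the losses be convex, and let $C_T\le K$ for a known $K\in[1,T]$.

(a) Algorithm 3 can be tuned to be $\rho$-replicable and to satisfy, with probability at least $1-\rho$,
\[
\REG_T^d\le\tO\big(T\zeta_K^{1/(2q+2)}+\sqrt{\tau TK}\big).
\]

(b) For every $\rho$-replicable algorithm there is such an instance, with quadratic losses, on which $\REG_T^d\ge cT\zeta_K^{1/q}$ with probability at least $1/8$.
\end{thm}

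\textit{Proof:} See Appendix \ref{pt3}.

\subsection{Non-convex Case}

\begin{thm}\label{thm4}
In the non-convex case, let $f_1(0)-\inf f_1+D_T\le K$ for a known $K\in[1,T]$.

(a) Algorithm 3 can be tuned to be $\rho$-replicable and to satisfy, with probability at least $1-\rho$,
\[
\NREG_T^d\le C\big(T\zeta_K^{2/(3q+2)}+\tau K\big).
\]

(b) For every $\rho$-replicable algorithm there is such an instance on which $\NREG_T^d\ge cT\zeta_K^{2/(3q+2)}$ with probability at least $1/8$.
\end{thm}

\textit{Proof:} See Appendix \ref{pt4}.

\begin{corollary}\label{cor2}
Fix the network and $\rho$. In the setting of Theorem \ref{thm3} or Theorem \ref{thm4}, a $\rho$-replicable algorithm can guarantee dynamic regret $o(T)$ with probability $1-\rho$ if and only if $K=o(T^{(p-1)/(2p-1)})$.
\end{corollary}

\textit{Proof:} Since $1/(q+1)=(p-1)/(2p-1)$, the condition is equivalent to $\zeta_K\to0$. It also makes the delay terms $o(T)$. \hfill$\square$

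\begin{rem}
The bounds of \cite{YLW} are sublinear for budgets $o(T^{(p-1)/(2p)})$. All these budgets lie below the threshold of Corollary \ref{cor2}. Between that threshold and $o(T)$, convex tracking remains possible \cite{Agg}, but it cannot be made replicable.
\end{rem}

\section{Examples}\label{Sec4}

The table lists the exponents of $T$ given by the theorems for a fixed network and fixed $\rho$.
\begin{center}
\begin{tabular}{lccc}
\hline
&$p=2$&$p=3/2$&$p=4/3$\\
\hline
Linear losses, expectation (oblivious oracles)&$1/2$&$2/3$&$3/4$\\
Linear losses, single run&$3/4$&$4/5$&$5/6$\\
Non-convex losses, $K=1$&$3/4$&$9/11$&$6/7$\\
Threshold for the budget $K$&$1/3$&$1/4$&$1/5$\\
\hline
\end{tabular}
\end{center}

As an application, consider two sensors that see the same losses through different oracles, share a seed, and cannot communicate. If each runs a one-agent $\rho$-replicable algorithm, their states agree in all rounds with probability at least $1-\rho$. Conversely, suppose that some pair of rules achieves this for all oracles. Comparing two runs of the first sensor with one run of the second shows that the first rule is $2\rho$-replicable. Corollary \ref{cor2} therefore also gives the threshold for tracking in exact consensus without messages.

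\section{Conclusion}\label{Sec5}

In fixed dimension and for a fixed network, we have found the optimal static regret of replicable algorithms for linear losses, up to logarithms. It is polynomially larger in a single run than in expectation. We have also found the largest budgets that allow replicable tracking, and the optimal non-convex dynamic regret.

Three questions remain open. The exponents in Theorem \ref{thm3} do not match. We have not optimized the dependence on $d$. For $p<2$ our lower bounds use two different noise laws, and the rates may be smaller when both runs must use the same law.

\section{Appendix}

In each upper bound we analyze one copy, since regrets and failure probabilities add over the two copies. We show that a run differs from the exact run with probability at most $C\rho$. Tuning for $c\rho$ in place of $\rho$ then gives the stated probabilities, because two runs that equal the exact run equal each other.

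If the relevant $\zeta_K$ equals $1$, the claimed bound is attained by never changing the state. We adopt this tuning in that case and assume $\zeta_K<1$ in the upper bounds. Then $\rho>(NT)^{-1/q}\ge1/T$.

\subsection{Proof of Lemma \ref{lem3}}\label{pl3}

The oracles return $\nabla f^0(x)+\widehat s\,\nabla\psi(x)$, where the scalar $\widehat s$ has mean $a\mu\theta_k$. Consider two runs with the same seed and the same $\theta_1,\dots,\theta_n$. Let $\mathcal F_k$ be generated by the seed and by everything drawn in both runs before period $k$. Given $\mathcal F_k$, each of $Y_k$ and $Y_k'$ is a function of the $Nb$ scalars of its own run in period $k$. We construct an $\mathcal F_k$-measurable $\widehat Y_k$ with
\begin{equation}\label{surprise}
\Pb(Y_k\ne\widehat Y_k\mid\mathcal F_k)\le4(J+1)\,\Pb(Y_k\ne Y_k'\mid\mathcal F_k).
\end{equation}
This suffices. Let $\mathcal E$ be the event that the runs agree. Multiply (\ref{surprise}) by the indicator that they agree before period $k$, take expectations, and sum over $k$. The left side is at least $\E[U\mathbf 1_{\mathcal E}]$, and the right side is at most $4(J+1)\rho$.

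\emph{General $p$.} The first run is exact. In each period, a fair coin decides whether the second oracle is exact or shifted. The coins are part of the instance. With $\Delta=2a\mu/J$ and $\pi=1/(2Nb)$, the shifted oracle returns
\[
\widehat s=a\mu\theta_k-\Delta+(\Delta/\pi)\,\mathrm{Bernoulli}(\pi),
\]
independently for each query. Its central $p$-th moment is at most $2\Delta^p\pi^{1-p}\le(4a)^p$, so it is admissible for small $a$. It is oblivious when $\psi$ is affine.

Let $\phi(j)$ be the value of $Y_k$ when $\theta_k=\vartheta_j$, and put $\widehat Y_k=\phi(0)$. If $\phi$ is constant, (\ref{surprise}) is trivial. Otherwise choose $j$ with $\phi(j)\ne\phi(j-1)$. All scalars of the second run equal $a\mu\vartheta_{j-1}$ in each of two events:
\begin{itemize}
\item $\theta_k=\vartheta_{j-1}$ and the second oracle is exact;
\item $\theta_k=\vartheta_j$, the second oracle is shifted, and all its Bernoulli variables vanish.
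\end{itemize}
Each event has probability at least $1/(4(J+1))$. The array $Y_k'$ is the same in both, and $Y_k$ is not. The runs therefore disagree in one of them, which proves (\ref{surprise}).

\emph{Weak replicability, $p=2$.} In both runs the scalars are independent, take the values $\pm8a$, and have mean $a\mu\theta_k$. For adjacent values of $\theta_k$, the Kullback--Leibler divergence of one scalar is at most $5(\mu/8J)^2$. Since $J^2\ge\mu^2Nb$, Pinsker's inequality shows that the laws of the $Nb$ scalars are within $1/3$ in total variation.

Put $\delta_j=1-\sup_y\Pb(Y_k=y\mid\mathcal F_k,\theta_k=\vartheta_j)$. Given $\mathcal F_k$ and $\theta_k$, the arrays $Y_k$ and $Y_k'$ are independent. Hence
\[
\Pb(Y_k\ne Y_k'\mid\mathcal F_k)\ge\frac1{J+1}\sum_j\delta_j .
\]
If some $\delta_j\ge1/3$, the right side of (\ref{surprise}) exceeds $1$, and any guess works. Otherwise each $j$ has a most likely array, of probability above $2/3$. By the total variation bound, these arrays coincide for adjacent $j$, and so for all $j$. Take $\widehat Y_k$ to be this array. Then the left side of (\ref{surprise}) equals $\sum_j\delta_j/(J+1)$. \hfill$\square$

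\subsection{Proof of Lemma \ref{lem4}}\label{pl4}

Since $\nabla\Phi_0=\Pi$, each $\Phi_j$ is convex and has a $1$-Lipschitz gradient with values in $\X$. Write $\Phi=\Phi_j$, $\beta=\beta_{j+1}$ and $F(w)=(\Phi(w)-\Phi(w-\beta g))/\beta$. Convexity and smoothness give
\[
\Phi(w)\ge\Phi(w-\beta g)+\beta\langle\nabla\Phi(w-\beta g),g\rangle+\tfrac12\|\nabla\Phi(w)-\nabla\Phi(w-\beta g)\|^2 ,
\]
that is, $\langle\nabla\Phi(w-\beta g),g\rangle\le F(w)-\frac\beta2\|\nabla F(w)\|^2$. As $\beta_j=\beta+1/m$, convexity also gives
\[
\beta_jM_j(w,g)\le\beta F(w)+\tfrac1m\langle\nabla\Phi(w-\beta g),g\rangle .
\]
Combining the two and using $\beta/\beta_j\ge1/2$, we get $M_j(w,g)\le F(w)-\frac1{4m}\|\nabla F(w)\|^2$.

Note that $\E F(w+e)=M_{j+1}(w,g)$. Put
\[
X=F(w+e)-\E F(w+e)-\tfrac1{4m}\|\nabla F(w+e)\|^2,\qquad S=\E\|\nabla F(w+e)\|^2 .
\]
We have $\|\nabla F\|\le2$, and $e$ lies in a cube of diameter $1$, so $|X|\le3$. The Poincar\'e inequality on this cube gives $\operatorname{Var}F(w+e)\le S$. Thus $\E X=-S/(4m)$ and $\E X^2\le3S$. Since $|\kappa X|\le1$,
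\[
\E\exp(\kappa X)\le1+\kappa\E X+\kappa^2\E X^2\le1-\frac{\kappa S}{4m}+3\kappa^2S=1 .
\]
This proves the lemma. \hfill$\square$

\subsection{Proof of Theorem \ref{thm1}}\label{pt1}

\textit{(a)} Put $\varepsilon=\zeta^{1/(q+2)}$ and $b=\max\{\tau,\lceil\varepsilon^2T\rceil\}$.

\emph{Replicability.} The shift used to round $\hG_{I_1}$ affects no state until $I_1$ has ended, so it is independent of $\hG_{I_1}$. By Lemmas \ref{lem1} and \ref{lem2}(a), some $w_I$ differs from its value in the exact run with probability at most
\[
\sum_{j<m}\frac n{2^j}\,C\eta(2^jb)^{1/p}N^{-1/q}\le C\eta T(Nb)^{-1/q}\le C(\varepsilon^{q+2}NT)^{-1/q}=C\rho .
\]

\emph{Regret of the exact run.} Here the rounding errors $e_I$ are independent copies of $e$. Put $g_I=\eta G_I$. For a dyadic interval $I$, define
\[
\mathcal L_I(w)=\sum_{s\in I}\Big(\Big\langle g_s,\Pi\Big(w+\sum_{I':\,s\in I'\subsetneq I}w_{I'}\Big)\Big\rangle-\|g_s\|^2\Big).
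\]
We claim that for $I$ of level $j$ and every $w$,
\begin{equation}\label{induct}
\E\exp(\kappa\mathcal L_I(w))\le\exp(\kappa M_j(w,g_I)).
\end{equation}
For $j=0$, this follows from $\beta_0=2$ and $\Phi_0(w-2g)\le\Phi_0(w)-2\langle g,\Pi(w)\rangle+2\|g\|^2$. If $I$ has level $j+1$ and halves $I_1,I_2$, then
\[
\mathcal L_I(w)=\mathcal L_{I_1}(w+e_{I_1})+\mathcal L_{I_2}(w-\beta_{j+1}g_{I_1}+e_{I_2}).
\]
The two terms use disjoint sets of errors, so they are independent. Apply the induction hypothesis given $e_{I_1}$ and $e_{I_2}$, and then Lemma \ref{lem4}. The resulting exponents add up to
\[
\kappa M_{j+1}(w,g_{I_1})+\kappa M_{j+1}(w-\beta_{j+1}g_{I_1},g_{I_2})=\kappa M_{j+1}(w,g_I),
\]
which proves (\ref{induct}).

At the root, $\beta_m=1$, $\Phi_m(0)\le m/2$, and $\Phi_m\ge\Phi_0$ by Jensen's inequality. Hence $M_m(0,g_{[n]})\le m+\langle g_{[n]},u\rangle$ for every $u\in\X$. Also $\sum_s\|g_s\|^2\le\eta^2B_g^2bT=B_g^2$. By Markov's inequality, with probability at least $1-\rho$,
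\[
\sum_s\langle G_s,x_s-u\rangle\le\sqrt{bT}\,\big(m+B_g^2+12m\log(1/\rho)\big)=\tO(\varepsilon T+\sqrt{\tau T}).
\]

\textit{(b)} In (\ref{family}), let $f^0=0$ and let $\psi$ be affine with $\psi(\X)=[-1,1]$. Its constant term does not affect the regret. Rounds after the last period have zero loss. Take any integer $1\le n\le\zeta^{-2/(q+2)}$. Then $n\le T$, because $\zeta\ge T^{-2}$ and $q\ge2$. Put $\mu=c\,n^{1/2+1/q}\zeta^{1/q}\le1$. For small $c$ and $\rho_0$,
\begin{equation}\label{fewlin}
(J+1)\rho\le2\rho+\mu\rho(NT/n)^{1/q}\le10^{-5}\sqrt n .
\end{equation}
Let $\widehat\psi_k\in[-1,1]$ be the average of $\psi$ over the array $\widehat Y_k$ of Lemma \ref{lem3}. Then
\begin{equation}\label{reglow}
\REG_T\ge a\mu b\,(W-2U),\qquad W=\Big|\sum_k\theta_k\Big|+\sum_k\theta_k\widehat\psi_k .
\end{equation}
The $\theta_k$ are symmetric, with $\E\theta_k^2\ge1/3$ and $\E\theta_k^4\le3(\E\theta_k^2)^2$. Their sum $S$ therefore has $\E S^4\le3(\E S^2)^2$, and H\"older's inequality gives $\E|S|\ge\sqrt{\E S^2/3}\ge\sqrt n/3$. The second sum in $W$ is a martingale. Thus $\E W\ge\sqrt n/3$ and $\E W^2\le4n$. By the Cauchy--Schwarz inequality, $\Pb(W\ge\sqrt n/6)\ge1/144$.

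Lemma \ref{lem3} and (\ref{fewlin}) give $\Pb(U>\sqrt n/24)\le\rho+10^{-3}$. So with probability at least $1/200$,
\[
\REG_T\ge a\mu b\sqrt n/12\ge cT(n\zeta)^{1/q}.
\]
Choose $n=\lfloor\zeta^{-2/(q+2)}\rfloor$. The probability bound holds on average over $\theta_1,\dots,\theta_n$, and hence for some fixed sequence. \hfill$\square$

\subsection{Proof of Theorem \ref{thm2}}\label{pt2}

\textit{(a)} If $\rho\le\zeta^{1/(q+2)}$, then $R_T=T\zeta^{1/(q+2)}$. Algorithm 1 suffices, since its exceptional event costs at most $2B_gT\rho$ in expectation. Otherwise $R_T=\Xi_0\rho^{-1-2/q}$, and we use Algorithm 2. As $r_1=\tO(R_T+\sqrt{\tau T}/\rho)$, it is enough to prove replicability and the regret bound $Cm^2r_1$.

\emph{Step 1: feasibility and basic bounds.} We use two facts about a real log-concave random variable $Y$.
\begin{itemize}
\item If $Y\ge0$, then $\operatorname{Var}Y\le(\E Y)^2$ \cite{BP}.
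\item If $\E Y^2\le1$, then $\Pb(|Y|>a)\le\exp(1-a)$ for all $a>0$ \cite{LV}. Hence a centered $Y$ whose variance is below a small absolute constant has $\log\E\exp(Y)\le C\operatorname{Var}Y$.
\end{itemize}
Put $\gap(g,x)=\langle g,x\rangle-\min_{x'\in\X}\langle g,x'\rangle$. Linear images of log-concave laws are log-concave, so the first fact gives, in every phase,
\begin{equation}\label{ellipsoid}
\|\Sigma^{1/2}g\|\le\gap(g,y)\qquad\text{for all }g .
\end{equation}
By separation, $y-\Sigma^{1/2}v\in\X$ whenever $\|v\|\le1$. All states are therefore feasible. Also $\|\Sigma^{1/2}\|\le1$.

The data $(\hG_s)$ are independent of the seed. Call them \emph{good} if the event in Lemma \ref{lem2}(b) holds. Exact data are good. For good data, $\|\hG_s\|\le2\Xi$, and by construction $\Xi\le A/(100m)$. In a phase with $\nu$ steps, put
\[
Z_k=z_{[k]},\qquad\bar v_k=\sum_{I\in\mathcal D(k)}\big(z_I-\clip_A(z_I)\big).
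\]
Then $\|\bar v_k-Z_k\|\le mA$ and $\|v_k-Z_k\|\le mr=\Lambda/100$. It follows that $\|Z_k\|\le2\Lambda$ for $k\le\nu$, and that $\|z_I\|\le4\Lambda$ for every interval $I$ in the phase. A complete phase has $\|Z_\nu\|\ge0.99\Lambda$.

Since $400m^2\alpha\le1$, the probability in test (ii) is never truncated at $1$. For each epoch and fixed good data, this gives
\begin{equation}\label{hazard}
\E\sum_{\text{nodes of the epoch}}h(\|z_I\|)=\frac r\alpha\,\Pb(\text{the epoch is terminated by test (ii)}).
\end{equation}

\emph{Step 2: the fast branch.} Fix $u\in\X$, and define
\[
\Gamma=\Xi+\max_{\mathcal P}\sum_{I\in\mathcal P}\big(\gap(G_I,u)-\Xi\big)\ge0,
\]
where $\mathcal P$ ranges over the partitions of the steps into intervals. Projected descent with step size $\gamma$ satisfies $\sum_{s\in I}\langle\hG_s,x_s-x\rangle\le2/\gamma+\frac\gamma2\sum_s\|\hG_s\|^2$ for every interval $I$ and $x\in\X$ \cite{Zin}. By Lemma \ref{lem2}(b), for large $C_0$ the fast branch has expected regret at most $\Xi$ on every interval, against the best point for that interval. Summing over the maximizing partition,
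\begin{equation}\label{fast}
\E\sum_s\langle G_s,x_s-u\rangle\le\Xi-\Gamma .
\end{equation}

\emph{Step 3: the slow branch.} In Steps 3 and 4 we fix good data and take expectations over the seed. Let $y_s$ be the mean $y$ of the phase containing step $s$, and put
\begin{gather*}
\mathsf R=\E\sum_{\text{epochs}}r,\qquad\mathsf P=\E\sum_{\text{phases}}\Lambda,\qquad\mathsf H=\E\sum_{\text{nodes}}h(\|z_I\|),\\
\mathsf B=\E\sum_s\langle\hG_s,y_s-u\rangle .
\end{gather*}
By (\ref{hazard}) and the doubling of $r$,
\begin{equation}\label{RH}
\alpha\mathsf H\le\mathsf R\le r_1+2\alpha\mathsf H .
\end{equation}

We first bound $\mathsf B$. In one epoch, let $\eta=c_1/\Lambda$, and let $\mathcal W(w)$ be the average of $\exp(-\langle w,x-u\rangle)$ over $x\in\X$. For each phase let $H=Q_r(\hG_{[\nu]})$. For an incomplete phase, this rounding and the update of $w$ are made only in the analysis. Since $\|\Sigma^{1/2}H\|\le3\Lambda$, the second fact of Step 1 gives, for small $c_1$,
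\[
\log\mathcal W(w+\eta H)-\log\mathcal W(w)\le-\eta\langle H,y-u\rangle+0.1\eta\Lambda .
\]
We have $\mathcal W(0)=1$, and always $\|w\|\le\eta T(2\Xi+r)\le T$. Restricting the average to $u+(\X-u)/T$ shows that $\log\mathcal W(w)\ge-d\log T-2$. Now telescope in each epoch. The rounding error of $H$ has conditional mean zero, so
\begin{equation}\label{base}
\mathsf B\le0.1\,\mathsf P+Cm^2\mathsf R .
\end{equation}

Within a phase, the loss of the states minus the loss of $y$ is $-\Lambda^{-1}\sum_k\langle v_{k-1},Z_k-Z_{k-1}\rangle$. With $\bar v$ in place of $v$, we have the identity
\begin{align*}
\sum_{k\le\nu}\langle\bar v_{k-1},Z_k-Z_{k-1}\rangle={}&\tfrac12\|Z_\nu\|^2-\tfrac12\|\bar v_\nu-Z_\nu\|^2\\
&-\tfrac12\sum_{k\le\nu}\big(\|\bar v_{k-1}-Z_k\|^2-\|\bar v_k-Z_k\|^2\big).
\end{align*}
The first two terms add up to at least $0.4\Lambda^2$ in a complete phase, and to at least $-\Lambda^2$ in any phase. As $\|\bar v_{k-1}-Z_k\|\le2mA$, the last term is at least $-2mA\sum_k\|\bar v_k-\bar v_{k-1}\|$. Each node enters and leaves $\mathcal D(k)$ at most once, and $\|z-\clip_A(z)\|\le h(\|z\|)$. The last term is therefore at least $-4mA\sum_Ih(\|z_I\|)\ge-\alpha\Lambda\sum_Ih(\|z_I\|)$.

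It remains to treat the rounding errors $e_I$ in $v_k-\bar v_k$. The error $e_I$ is used during the next interval $I^+$ of the same length, so it contributes $-\Lambda^{-1}\langle e_I,z_{I^+\cap[\nu]}\rangle$ to the loss. Replace $z_{I^+\cap[\nu]}$ by $\clip_{4\Lambda}(\Sigma^{1/2}\hG_{I^+})$. Because the data are fixed, this vector is determined before $e_I$ is drawn, and the new term has mean zero. The replacement changes only the terms with $I\in\mathcal D(\nu)$, each by at most $4r$. It costs at most $4mr=0.04\Lambda$ per phase.

An epoch has at most one incomplete phase. Adding these bounds to (\ref{base}), and using $\alpha\mathsf H\le\mathsf R$, we obtain
\begin{equation}\label{slow}
\E\sum_s\langle\hG_s,x_s-u\rangle\le Cm^2\mathsf R-\mathsf P/4 .
\end{equation}

\emph{Step 4: the fast branch pays for the epochs.} There are fewer than $2T\le2^m$ nodes. Those with $\|z_I\|<A/2$ contribute at most $A$ per epoch to $\mathsf H$.

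Fix a level, and let $\mathcal I$ be the set of its nodes with $\|z_I\|\ge A/2$, over all phases. These nodes are disjoint. Cut the steps at the endpoints of these nodes and of the phases. This gives a partition $\mathcal P$ with at most $2|\mathcal I|+n_{\rm ph}$ pieces, where $n_{\rm ph}$ is the number of phases. On each piece $I$, the mean $y_s$ has a constant value $y_I$. By (\ref{ellipsoid}),
\begin{align*}
\sum_{I\in\mathcal I}\|z_I\|&\le\sum_{I\in\mathcal P}\gap(\hG_I,y_I)=\sum_s\langle\hG_s,y_s-u\rangle+\sum_{I\in\mathcal P}\gap(\hG_I,u)\\
&\le\sum_s\langle\hG_s,y_s-u\rangle+\Gamma+3\Xi(2|\mathcal I|+n_{\rm ph}).
\end{align*}
The last line uses $\gap(\hG_I,u)\le\gap(G_I,u)+2\Xi$ and the definition of $\Gamma$. We have $6\Xi\le\|z_I\|/2$ for $I\in\mathcal I$, and $3\Xi\le\Lambda$. Rearrange, take expectations, sum over the $m$ levels, and use (\ref{base}). This gives
\[
\mathsf H\le Cm(\Gamma+\mathsf P+m^2\mathsf R).
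\]
Since $\alpha m^3=c_0\rho$ is small, (\ref{RH}) yields $\mathsf R\le2r_1+C\alpha m(\Gamma+\mathsf P)$. For small $c_0$, the right side of (\ref{slow}) is then at most $Cm^2r_1+\rho\Gamma$.

Now average over the data. Data that are not good contribute at most $T^{-4}\cdot2T\lambda\le C$. As $\hG_s$ is independent of $x_s$, replacing it by $G_s$ costs at most $C\Xi_0$. Together with (\ref{fast}), the expected regret of the mixture against $u$ is at most
\[
Cm^2r_1+\rho\Gamma+\rho(\Xi-\Gamma)\le Cm^2r_1 .
\]

\emph{Step 5: replicability.} The fast branch, and data that are not good, have total probability at most $2\rho$. In the slow branch, follow the exact run, and recompute each of its roundings and tests from the noisy data. If no outcome changes, the two runs coincide. The phases and nodes of the exact run depend only on the seed, so they are independent of the noise.

For a node of the exact run, put
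\[
z_I^0=\Sigma^{1/2}G_I,\qquad\omega_I=\min\{1,\|z_I^0\|/A\}^{3m+1}\le h(\|z_I^0\|)/A .
\]
By (\ref{hazard}), $\E\sum_I\omega_I\le\alpha^{-2}$ in each epoch. Good data satisfy $\|z_I-z_I^0\|\le A/(100m)$. There are two cases.
\begin{itemize}
\item Suppose $\|z_I^0\|<A/2$. Both rounding inputs vanish, and both values of $h$ are at most $A(3/4)^{3m}\le A2^{-m}$. All such nodes together change the test probabilities by at most $\alpha^2$.
\item Suppose $\|z_I^0\|\ge A/2$. Between $\|z_I^0\|$ and $\|z_I\|$, the slope of $h$ is at most $Cm\omega_I$. The rounding inputs differ only if $\|z_I^0\|\ge A-A/(100m)$. In that case $\omega_I\ge1/2$, and they differ by at most $\|\hG_I-G_I\|$. Since $m\alpha\le1$, the node adds at most $C\omega_I\|\hG_I-G_I\|/r$ to the failure probability.
\end{itemize}
Let $\ell_I$ be the number of rounds in $I$, so that $\sum_I\ell_I\le mT$. By Lemma \ref{lem2}(a) and H\"older's inequality, the nodes of the second kind in epoch $l$ contribute at most
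\[
\frac{CN^{-1/q}}r\,\E\sum_I\omega_I\ell_I^{1/p}\le\frac{CN^{-1/q}}r\,\alpha^{-2/q}(mT)^{1/p}\le C\alpha2^{-l}.
\]
A complete phase has $\|Z_\nu\|>mA$, so it contains a node with $\omega_I=1$. An epoch thus has at most $\alpha^{-2}$ complete phases in expectation, and the same computation bounds the roundings in (i). Summing over $l$, the total failure probability is at most $C\rho$.

\medskip
\textit{(b)} Use the instance in Appendix \ref{pt1}(b), with
\[
n=\big\lfloor\min\{\zeta^{-2/(q+2)},(24\rho)^{-2}\}\big\rfloor .
\]
Lemma \ref{lem3} and (\ref{fewlin}) give $\E U\le\rho n+4(J+1)\rho\le\sqrt n/12$. By (\ref{reglow}),
\[
\E\,\REG_T\ge a\mu b\sqrt n/6\ge cT(n\zeta)^{1/q}\ge cR_T .
\]
Some fixed sequence $\theta_1,\dots,\theta_n$ attains at least this average. \hfill$\square$

\subsection{Proof of Theorem \ref{thm3}}\label{pt3}

\textit{(a)} A copy of Algorithm 3 has $n\le2T/b$ steps. It equals the exact run if $Q_r(\hG_s/b)=Q_r(G_s/b)$ for every $s$. By Lemmas \ref{lem1} and \ref{lem2}(a), this fails with probability at most
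\begin{equation}\label{fail3}
\frac Cr\,(T/b)^{1+1/q}(NT)^{-1/q}.
\end{equation}
Take $r=1$, $b=\max\{\tau,\lceil T\zeta^{1/(q+1)}\rceil\}$ and $\gamma=\sqrt{Kb/T}$. Then (\ref{fail3}) is at most $C\rho$.

In the exact run, let $e_s$ be the rounding error, and let $u_s$ be the minimizer in the first round of step $s$. By convexity, the regret of the copy is at most $\sum_s\langle G_s,x_s-u_s\rangle+B_gbK$. The dynamic bound for projected descent \cite{Zin} gives
\[
\sum_s\langle G_s/b+e_s,x_s-u_s\rangle\le CK/\gamma+C\gamma n .
\]
By Azuma's inequality, $-\sum_s\langle e_s,x_s-u_s\rangle\le\sqrt{2n\log(1/\rho)}$ with probability at least $1-\rho$. If $bK\le T$, the regret is therefore at most $C\sqrt{bTK\log(1/\rho)}$. If $bK>T$, the same bound is trivial. Substituting $b$ proves (a). The only logarithm is that of $1/\rho$, as Corollary \ref{cor2} requires.

\textit{(b)} In (\ref{family}), let $\psi$ be affine with $\psi(\X)=[-1,1]$, and let $f^0=a\mu\psi^2$. Repeat the last loss after the last period. Take $n=\lceil K/2\rceil$, so that $C_T\le2(n-1)\le K$. Take $\mu=c\,\zeta_K^{1/q}$. For small $c$ and $\rho_0$,
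\begin{equation}\label{fewdyn}
(J+1)\rho\le2\rho+\mu\rho(NT/n)^{1/q}\le10^{-5}n .
\end{equation}
Call period $k$ \emph{adverse} if $|\theta_k|\ge1/2$ and $\theta_k\psi(x)\ge0$ for at least half of the entries $x$ of $\widehat Y_k$. Each of the events $\theta_k\ge1/2$ and $\theta_k\le-1/2$ has probability at least $1/4$, and $\theta_k$ is independent of $\widehat Y_k$. The expected number of adverse periods is thus at least $n/4$. Hence at least $n/8$ periods are adverse with probability at least $1/7$.

By Lemma \ref{lem3} and (\ref{fewdyn}), $\Pb(U>n/16)\le\rho+10^{-3}$. So with probability at least $1/8$, at least $n/16$ periods are adverse and have $Y_k=\widehat Y_k$. In each of them, half of the states have regret $a\mu(\psi(x)+\theta_k/2)^2\ge a\mu/16$. All other terms of the regret are nonnegative. Hence $\REG_T^d\ge c\mu T$, and averaging yields a fixed instance. \hfill$\square$

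\subsection{Proof of Theorem \ref{thm4}}\label{pt4}

\textit{(a)} Take $\gamma=1/L$, $r=\zeta_K^{1/(3q+2)}$ and $b=\max\{\tau,\lceil Tr^2/K\rceil\}$. Then (\ref{fail3}) is at most $C\rho$.

Consider the exact run, with the last block completed by copies of $f_T$. Let $\bar f_s$ be the average of $f_t$ over step $s$. By smoothness,
\[
\bar f_s(x_{s+1})\le\bar f_s(x_s)-\frac{\|\nabla\bar f_s(x_s)\|^2-\|e_s\|^2}{2L}.
\]
We have $\sum_s\|\bar f_{s+1}-\bar f_s\|_{\sup}\le2D_T$ and $\bar f_1(0)-\inf\bar f_n\le2K$. Telescoping gives $\sum_s\|\nabla\bar f_s(x_s)\|^2\le nr^2+8LK$.

For $t$ in step $s$, the function $F=f_t-\bar f_s$ is $2L$-smooth on $\mathbb R^d$. Hence
\[
\|\nabla F(x)\|^2\le4L(F(x)-\inf F)\le8L\|F\|_{\sup}.
\]
The norms $\|f_t-\bar f_s\|_{\sup}$ sum to at most $bD_T$. Therefore $\NREG_T^d\le C(Tr^2+bK)\le C(Tr^2+\tau K)$.

\textit{(b)} Put $n=\lfloor K\zeta_K^{-2/(3q+2)}\rfloor$ and $\mu=c\,\zeta_K^{1/(3q+2)}$. If $\zeta_K=1$, then $n\le K\le T$. Otherwise $n^{3q+2}\le K^q(\rho^qNT)^2\le(NT)^3\le T^6$, so again $n\le T$. Substitution shows that (\ref{fewdyn}) holds for small $c$.

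Let $\chi(0)=0$ and $\chi'=\clip_1$ on $\mathbb R$, and let $x^{(1)}$ be the first coordinate of $x$. In (\ref{family}) take
\[
f^0(x)=a\mu^2\chi(x^{(1)}/\mu),\qquad\psi(x)=\tfrac\mu2\sin(x^{(1)}/\mu),
\]
and repeat the last loss after the last period. The gradients and their Lipschitz constants are at most $3a/2$, so Assumption \ref{a1} holds for small $a$. The initial gap plus the variation is at most $na\mu^2\le K$.

With $y=x^{(1)}/\mu$, the gradient in period $k$ has norm $a\mu|\chi'(y)+\frac{\theta_k}2\cos y|$. If $|y|>1$, this is at least $a\mu/2$. If $|y|\le1$, $|\theta_k|\ge1/2$ and $\theta_ky\ge0$, it is at least $a\mu\cos(1)/4\ge a\mu/8$. Define adverse periods as in Appendix \ref{pt3}(b), with $x^{(1)}$ in place of $\psi(x)$. The same count gives a fixed instance on which $\NREG_T^d\ge c\mu^2T$ with probability at least $1/8$. \hfill$\square$

\end{document}
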